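\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\E}{\bm{E}}
\newcommand{\G}{\bm{G}}
\newcommand{\W}{\bm{W}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\one}{\bm{1}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ww}{\bm{w}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\allowdisplaybreaks
\title{The Logarithmic Price of Imitating a Block Design:
Square Gaussian and Bernoulli Gradient Codes under Adversarial Stragglers}
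\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient coding protects a distributed gradient computation against stragglers. A code built from a balanced incomplete block design (BIBD) has the same error for all straggling patterns of a given size. The Sparse Gaussian (SG) gradient code imitates such a design by matching its first two moments. In this paper, we ask how much an adversary gains from the imitation when the master decodes optimally. Consider $N$ workers, $N$ data partitions and $S$ stragglers, and let $e_S$ be the BIBD error formula evaluated at the parameters of the code. For the SG code without a mask, with any feasible nonperfect correlation and $1\ll S\ll N$, we prove that the worst-case error is, with high probability,
\[
(1+o(1))\,\frac{S}{N}\ln\frac{N}{S}\,\Big(e_S+\sqrt{e_S^2-e_0^2}\Big).
\]
We then treat SG codes with independent entries, nominal density bounded away from $0$ and $1$, and any feasible mask. This family contains the Bernoulli gradient code. For $N^{0.99}\le S\ll N$, its worst-case error is $(1+o(1))\ln(N/S)$ times that of a symmetric BIBD with the same nominal load. At every fixed straggler fraction, the ratio stays above a constant larger than one. For $N^{0.99}\le S\ll N$, rescaling the rows removes the loss without changing the data assignment.
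\end{abstract}

\section{Introduction}
Large learning tasks are spread over many workers, and a few slow workers, called stragglers, can delay every iteration. \textit{Gradient coding} \cite{tandon} assigns each data partition to several workers, so that the master can recover the gradient sum from those that respond. Exact recovery needs a load proportional to the number of stragglers. Approximate gradient codes \cite{raviv,charles} accept a least-squares error instead. Throughout this paper the stragglers are adversarial: they are chosen with knowledge of the code.

The usual benchmark in this setting is the \textit{BIBD gradient code} \cite{kadhe}. Its error depends only on the number of stragglers, so an adversary gains nothing by choosing them carefully. Since designs exist for few parameters, random codes have been proposed that satisfy the design equations in expectation. The soft BIBD code \cite{soft} does so with binary entries. The \textit{Sparse Gaussian} (SG) code of Jiang, Zhang and Wang \cite{jzw} does so with correlated Gaussian entries and a Bernoulli mask.

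The known guarantees for these random codes are upper bounds obtained from a constant decoding vector. The bound in \cite{soft} concerns the expected error of each fixed pattern. The bound in \cite{charles} for the Bernoulli code concerns random stragglers and has order $1/N$ when the load is proportional to the number $N$ of workers. The worst-case bound in \cite{jzw} has an additive term of order larger than $N^{-1/2}$. In the same regime, a design has error of order $S/N^2$ with $S\le N/2$ stragglers. None of these bounds therefore decides whether a random code is within a constant factor of a design. Optimal decoding has been analyzed for graph-based codes \cite{glasgow}, and general lower bounds are known \cite{raviv,munim}. In the present model those lower bounds vanish when $S$ is below the replication factor.

This leads to the following question: \emph{when a design is replaced by a random matrix with the same first two moments, and the master decodes optimally, how much does the adversary gain?} We answer it to first order for two families of square SG codes, with $S\to\infty$ and $S=o(N)$.
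\begin{itemize}
\item For the code without a mask, Theorem~\ref{thm:gauss} covers every feasible nonperfect correlation. The worst pattern is worse than a fixed pattern by a factor between $\ln(N/S)$ and $2\ln(N/S)$, and we identify the constant.
\item For the code with independent entries, constant nominal density and any feasible mask, Theorem~\ref{thm:mask} shows that the worst-case error is asymptotically $\ln(N/S)$ times the error of a symmetric design, provided $S\ge N^{0.99}$. It also shows a strict loss at every fixed straggler fraction. Corollary~\ref{cor:rescale} repairs the loss for $N^{0.99}\le S=o(N)$.
\end{itemize}

The problem is a counterpart of spurious correlation in regression \cite{fan}, where one selects the $S$ most useful of $N$ random columns. Here one deletes the $S$ most useful columns from a nearly singular system, and different choices are strongly dependent. Our proofs use the law of Hotelling's statistic \cite{anderson} and the consistency of inverse Wishart matrices under taking corners \cite{dawid}. The lower bound uses a conditional second moment over sparse binary vectors, as in \cite{gamarnik}, and amplifies it by concentration, as in \cite{frieze}. The mask is handled by Lindeberg's method \cite{chatterjee,montanari}.

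\section{Problem Formulation}
There are $N$ workers and $K$ data partitions. A gradient code is an encoding matrix $\E\in\RR^{K\times N}$. Worker $j$ returns the combination of partial gradients whose coefficients form column $j$. The master hears from a set $\F\subset[N]$ of non-stragglers and combines their messages to approximate the sum of all $K$ partial gradients.

\begin{definition}
The error of a pattern $\F$ and the worst-case error with $S$ stragglers are
\[
\err_\F(\E)=\frac1K\min_{\mathrm{supp}(\vv)\subseteq\F}\norm{\E\vv-\one}^2,
\qquad
\err(\E,S)=\max_{|\F|=N-S}\err_\F(\E).
\]
\end{definition}

The worst-case error is nondecreasing in $S$. We write
\[
m=N-S,\qquad p=S/N,\qquad H=S\ln(N/S).
\]
If $S=o(N)$, then $S=o(H)$, $H=o(N)$ and $\ln\binom NS=(1+o(1))H$.

Throughout the paper, $\norm{\cdot}$ is the Euclidean or spectral norm and $s_{\min}$ is the least singular value. The all-one vector and matrix are $\one$ and $\bm J$, and $\one_T$ is the indicator vector of $T$. A subscript $\F$ on a matrix selects columns. Unspecified constants are denoted by $C,c_1,c_2,\dots$. All parameters may depend on $N$. \emph{With high probability} (w.h.p.) means with probability tending to one as $N\to\infty$. To prove such statements we may pass to subsequences.

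\section{Existing Gradient Codes}
This section recalls the three constructions that we compare.

\subsection{BIBD Gradient Code}
The encoding matrix is binary, with $L$ ones per column and $R$ ones per row, and any two columns share $\lambda$ ones. Double counting gives $NL=KR$ and $\lambda(N-1)=L(R-1)$. Every pattern with $S$ stragglers has error \cite{kadhe}
\begin{equation}\label{eq:eS}
e_S=1-\frac{L^2(N-S)}{K\,(L+\lambda(N-S-1))}.
\end{equation}
As in \cite{soft,jzw}, we use \eqref{eq:eS} also for parameters that belong to no design. We reserve $e_S^*$ for its value at the parameters $K=N$ and $\lambda=L(L-1)/(N-1)$ of a symmetric design. If $\mu=L/N$ is bounded away from $0$ and $1$, and $p$ is bounded away from $1$, then
\begin{equation}\label{eq:estar}
Ne_S^*=(1+o(1))\,\frac{1-\mu}{\mu}\cdot\frac{p}{1-p}.
\end{equation}

\subsection{Bernoulli Gradient Code}
The entries are i.i.d.\ $\mathrm{Bern}(L/K)$ \cite{charles}.

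\subsection{Sparse Gaussian Gradient Code}
Let $\mu=L/K$. The SG code \cite{jzw} has entries $\E_{ij}=\bm X_{ij}\bm B_{ij}$. The mask $\bm B$ has i.i.d.\ $\mathrm{Bern}(\gamma)$ entries. Independently, the rows of $\bm X$ are i.i.d.\ $\mathcal N(a\one,\Sig)$, where $\Sig=(b-c)\bm I+c\bm J$ and
\[
a=\frac{\mu}{\gamma},\qquad b=\frac{\mu\gamma-\mu^2}{\gamma^2},\qquad c=\frac{\lambda/K-\mu^2}{\gamma^2}.
\]
In expectation, each column has sum $L$ and squared norm $L$, and distinct columns have inner product $\lambda$. We call $L$ the nominal load. We always assume $L\ge1$ and $0\le\lambda<L$; the last inequality excludes perfectly correlated columns.

Suppose that $K,L,\lambda=\Theta(N)$, $\gamma=\Theta(1)$, $c\ge0$ and $S=O(N^\alpha)$ with $0<\alpha<2\delta<1$. Under a further variance condition, \cite[Theorem~2]{jzw} states that w.h.p.\ $\err(\E,S)\le e_S+K^{\delta-1/2}$.

\section{Unmasked Sparse Gaussian Gradient Code}
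In this section we study the case $\gamma=1$. It is the only case in which an SG code can have exactly the parameters of a design.

\subsection{Feasible Parameter Regime}
The eigenvalues of $\Sig$ are $b-c$ and $b+(N-1)c$. Hence the sufficient condition of \cite[Theorem~1]{jzw},
\[
\max\Big\{\frac\lambda L,\ \frac{NL}{K}-\frac{(N-1)\lambda}{L}\Big\}\le\gamma\le1,
\]
is also necessary. For the parameters of a design, the second term in the maximum equals $R-(R-1)=1$. Such parameters force $\gamma=1$, and they give $e_0=0$. All other feasible parameters have $e_0>0$.

\subsection{Theoretical Performance Evaluation}
For a fixed pattern, the error is a function of Hotelling's statistic, whose law is classical \cite[Ch.~5]{anderson}. We write $\chi^2_m(\xi)$ for a chi-square variable with noncentrality $\xi$.

\begin{lemma}\label{lem:fixed}
Let $\gamma=1$ and $1\le S<N\le K$. For each fixed $\F$ of size $m$,
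\[
\err_\F(\E)\overset{d}{=}\frac{\chi^2_{K-m}}{\chi^2_{K-m}+\chi^2_m\big(K(1-e_S)/e_S\big)},
\]
where the two chi-square variables are independent.
\end{lemma}

The denominator has mean $K/e_S$. Thus a fixed pattern has error $(1+o(1))\,e_S(K-N+S)/K$ w.h.p.\ when $K-N+S\to\infty$. If $S=o(N)$ and $K-N\gg H$, Gaussian concentration and a union bound make this estimate uniform in $\F$, and the adversary gains nothing to first order. Our main result treats the opposite regime, which contains the square case.

\begin{theorem}\label{thm:gauss}
Let $\E$ be an SG code with $\gamma=1$ and any feasible $L\ge1$ and $0\le\lambda<L$. Suppose that $S\to\infty$, $S=o(N)$ and $0\le K-N=o(H)$. Then w.h.p.
\[
\err(\E,S)=(1+o(1))\,\frac SN\ln\frac NS\,\Big(e_S+\sqrt{e_S^2-e_0^2}\Big).
\]
\end{theorem}

\begin{remark}
For $K=N$, Lemma~\ref{lem:fixed} and a union bound give $\err(\E,S)\le(2+o(1))(H/N)e_S$. By Theorem~\ref{thm:gauss}, this is tight exactly when $e_0=o(e_S)$. When $e_0/e_S\to1$, the dependence between patterns halves the answer.
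\end{remark}

\begin{remark}\label{rem:two}
Let $K=N$, with $L/N$ bounded away from $0$ and $1$. Theorem~\ref{thm:gauss} gives
\[
\frac{\err(\E,S)}{e^*_S}=(1+o(1))\begin{cases}2p\ln(1/p),&\lambda=L(L-1)/(N-1),\\ \ln(1/p),&\lambda=L^2/N.\end{cases}
\]
The two values of $\lambda$ differ by less than one, yet the first ratio tends to zero and the second to infinity. In the second case, Lemma~\ref{lem:fixed} shows that a fixed pattern has error $(1+o(1))e_S^*$. The loss is therefore invisible on a randomly sampled pattern.
\end{remark}

Lemma~\ref{lem:fixed} and Theorem~\ref{thm:gauss} are proved in Appendix~\ref{app:gauss}.

\section{Masked Sparse Gaussian Gradient Code}
We now allow a mask, and show that the logarithmic loss keeps the same leading constant.

\subsection{Feasible Parameter Regime}\label{sec:iid}
Let $K=N$ and $\lambda=L^2/N$, and let $\mu=L/N$ stay in a compact subset of $(0,1)$. Then $c=0$, and every $\gamma\in[\mu,1]$ is feasible. The entries are i.i.d.\ and uniformly sub-Gaussian, with mean $\mu$ and variance $\sigma^2=\mu(1-\mu)$. The endpoint $\gamma=\mu$ is the Bernoulli gradient code. The expected number of partitions per worker is $\gamma N\ge L$, so a comparison with a design of load $L$ favors the random code.

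\subsection{Theoretical Performance Evaluation}
\begin{theorem}\label{thm:mask}
Let $\E$ be a square SG code with independent entries as in Section~\ref{sec:iid}, with any $\gamma\in[\mu,1]$.
\begin{enumerate}
\item[(i)] If $N^{0.99}\le S=o(N)$, then w.h.p.\ $\err(\E,S)=(1+o(1))\ln(N/S)\,e_S^*$.
\item[(ii)] For every fixed $p\in(0,1)$ there is $\varepsilon_p>0$ such that, for $S=\lfloor pN\rfloor$, w.h.p.\ $\err(\E,S)\ge(1+\varepsilon_p)\,e_S^*$.
\end{enumerate}
\end{theorem}

The exponent $0.99$ comes from our comparison argument and is not optimized.

\subsection{Row Rescaling and Error Trade-offs}
In the first case of Remark~\ref{rem:two}, every row sums exactly to $L$. This suggests a repair that keeps the data assignment.

\begin{corollary}\label{cor:rescale}
In the setting of Theorem~\ref{thm:mask}(i), let $\widetilde\E$ be obtained by rescaling each row of $\E$ to have sum $L$. Then w.h.p.\ $\err(\widetilde\E,S)=O\big(p\ln(1/p)\big)\,e_S^*$.
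\end{corollary}

All scaling factors are $1+o(1)$, but they reduce the worst-case error by a factor $\Omega(N/S)$. This is a comparison with the design and not an optimality claim: since $S<L$ here, exact gradient codes \cite{tandon} have error zero. Theorem~\ref{thm:mask} and Corollary~\ref{cor:rescale} are proved in Appendix~\ref{app:mask}.

\section{Conclusion}
We determined the first-order worst-case error of square SG codes without a mask for $1\ll S\ll N$, and of masked codes with independent entries and constant density for $N^{0.99}\le S\ll N$. Matching the moments of a design does not reproduce its indifference to the straggling pattern. With independent entries, the price relative to the design is a factor $\ln(N/S)$.

Our results do not cover codes that have both a mask and a nonzero correlation, masked codes with fewer stragglers, or the range $K-N=\Theta(H)$. It would also be useful to know whether a nearly worst pattern can be found in polynomial time.

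\appendices

\section{Proof for the Unmasked Code}\label{app:gauss}
We begin with the required lemmas. Standard facts on nets and concentration can be found in \cite{vershynin}.

\begin{lemma}[{\cite[Theorem~1.1]{rv}}]\label{lem:rv}
Let $\bm A$ be an $n_1\times n_2$ matrix, $n_1\ge n_2$, with i.i.d.\ centered sub-Gaussian entries of variance one. For $t>0$,
\[
\PP\big[s_{\min}(\bm A)\le t(\sqrt{n_1}-\sqrt{n_2-1})\big]\le(Ct)^{n_1-n_2+1}+e^{-n_1/C},
\]
where $C$ depends only on the sub-Gaussian norm.
\end{lemma}

For positive weights $\kappa_k$, a vector $\uu$ and $M\ge0$, put $\pi_k(M)=M^2\kappa_k/(1+M^2\kappa_k)$ and
\[
q(M)=\sum_k\pi_k(M),\qquad q_{\uu}(M)=\sum_ku_k^2\pi_k(M),\qquad \Lambda(M)=\sum_k\ln(1+M^2\kappa_k).
\]
We will use the following estimates, uniform in $M\in[0,CH]$ for every fixed $C$:
\begin{equation}\label{eq:spec}
q(M)=M+o(H),\qquad q_{\uu}(M)=M+o(H),\qquad \Lambda(M)=2M+o(H).
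\end{equation}

\begin{lemma}\label{lem:model}
Let $\G$ be a standard Gaussian $(N+D)\times N$ matrix, where $2\le D=o(H)$. One can couple $\G^\top\G$ with finitely many positive random weights $\kappa_k$ and a standard Gaussian matrix $\Z$, independent of the weights, such that w.h.p.
\[
\x^\top(\G^\top\G)^{-1}\x=(1+o(1))\sum_k\kappa_k(\Z\x)_k^2\quad\text{uniformly in }\x\in\RR^N.
\]
If $\uu$ is standard Gaussian and independent of the weights, then \eqref{eq:spec} holds w.h.p. Moreover, $D\sum_k\kappa_k$ and $D^2\max_k\kappa_k$ are bounded in probability.
\end{lemma}

For $r\in[0,1]$, define $\beta_r=2/(\sqrt{1+r}+\sqrt{1-r})$ and $t_r=\beta_r\sqrt r$. Direct computation gives
\begin{equation}\label{eq:beta}
1-t_r^2/2=\beta_r\sqrt{1-r},\qquad 0\le t_r\le\sqrt2,\qquad 2/\beta_r^2=1+\sqrt{1-r^2}.
\end{equation}

\begin{lemma}\label{lem:upper}
Let $H\to\infty$, and let $\G$ be standard Gaussian with $N$ columns and at most $N+o(H)$ rows. Consider at most $e^{(1+o(1))H}$ deterministic affine subspaces of $\RR^N$ of dimension $o(H)$. Suppose that all contain a point $\x_0$ and have distance at least $d>0$ from the origin. Put $r=d^2/\norm{\x_0}^2$. Then w.h.p.\ every $\y$ for which $\G^\top\y$ lies in one of the subspaces satisfies
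\[
\norm{\y}^2\ge(1-o(1))\,\frac{\beta_r^2d^2}{2H}.
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $n\to\infty$ and $H=(1+o(1))S\ln n$, and let $t\ge0$ converge to a point of $[0,\sqrt2]$. Suppose that deterministic $\kappa_k$ and $\uu$ satisfy \eqref{eq:spec} and $\max_k\kappa_k\le(\ln n)^3/S^2$. Let $\Z'$ be standard Gaussian with at least $Sn$ columns, and put $\bm h_T=\Z'\one_T/\sqrt S$. Then w.h.p.
\[
\min_{|T|=S}\ H\sum_k\kappa_k(tu_k-h_{T,k})^2\le\tfrac12(1+t^2/2)^2+o(1).
\]
\end{lemma}

Lemmas~\ref{lem:model}--\ref{lem:lower} are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Lemma \ref{lem:fixed}}
Put
\[
\sigma^2=b-c=\frac{L-\lambda}K,\qquad \tau=\frac{b+(N-1)c}{\sigma^2}\ge0,\qquad \nu=\frac{\sigma^2}{\mu^2N}.
\]
Then $\Sig$ has eigenvalue $\sigma^2\tau$ on $\one$ and $\sigma^2$ on $\one^\perp$. Equation \eqref{eq:eS} becomes
\begin{equation}\label{eq:odds}
\zeta_j:=\frac{e_j}{1-e_j}=\frac{\sigma^2+c(N-j)}{\mu^2(N-j)}=\nu\Big(\tau+\frac j{N-j}\Big).
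\end{equation}

Multiply $\E$ on the left by an orthogonal matrix whose first row is $\one^\top/\sqrt K$. The first row of the product is $\ww^\top$, where $\ww=\sqrt K\mu\one+\Sig^{1/2}\bm g$. The other $K-1$ rows form $\bm A=\G\Sig^{1/2}$. Here $\bm g$ and $\G$ are independent and standard Gaussian. Thus
\[
K\,\err_\F(\E)=\min_{\mathrm{supp}(\vv)\subseteq\F}\ (\ww^\top\vv-\sqrt K)^2+\norm{\bm A\vv}^2 .
\]
Minimizing over the scale of $\vv$ gives $\err_\F(\E)=Q_\F/(1+Q_\F)$, where
\begin{equation}\label{eq:primal}
Q_\F=\min\{\norm{\bm A\vv}^2:\ \ww^\top\vv=1,\ \mathrm{supp}(\vv)\subseteq\F\}.
\end{equation}
Since $S\ge1$, the principal submatrix $\Sig_{\F\F}$ is positive definite and $K-1\ge m$. Hence $\bm A_\F$ has full column rank almost surely, and
\begin{equation}\label{eq:dual}
1/Q_\F=\ww_\F^\top(\bm A_\F^\top\bm A_\F)^{-1}\ww_\F=\min\{\norm\y^2:\ \bm A_\F^\top\y=\ww_\F\}.
\end{equation}
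Let $d_\F^2=\ww_\F^\top\Sig_{\F\F}^{-1}\ww_\F$. By \eqref{eq:odds}, $d_\F^2\sim\chi^2_m(K/\zeta_S)$. Given $\ww$, rotation invariance shows that $d_\F^2Q_\F$ has the law of the squared distance from a standard Gaussian vector in $\RR^{K-1}$ to the span of $m-1$ others. This law is $\chi^2_{K-m}$, which proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}
We keep the notation above and work with arbitrary $(\mu,\sigma,\tau)$ such that $\nu=O(1)$, defining $e_j$ by \eqref{eq:odds}. This covers the theorem, because $\nu=K(L-\lambda)/(NL^2)\le K/N$. We may assume $\tau>0$. Indeed, for fixed $N$ the error is almost surely continuous at $\tau=0$, since every $\E_\F$ has full column rank. The claimed value is also continuous and positive there. So $\tau=0$ can be replaced by a sufficiently small positive sequence.

The claimed value tends to zero, so it suffices to estimate $\max_\F Q_\F$.

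\emph{Upper bound.} Condition on $\ww$. For $T=[N]\setminus\F$, the constraint in \eqref{eq:dual} says that $\G^\top\y$ lies in
\[
\mathcal A_T=\{\Sig^{-1/2}(\ww-\z):\ \mathrm{supp}(\z)\subseteq T\}.
\]
These $\binom NS$ affine subspaces have dimension $S$, contain $\x_0=\Sig^{-1/2}\ww$, and have distances $d_\F$ from the origin. Each $d_\F$ is a $1$-Lipschitz function of $\bm g$. Hence w.h.p.\ all of them are within $O(\sqrt H)$ of $\sqrt{m+K/\zeta_S}$. Also $\norm{\x_0}^2\sim\chi^2_N(K/\zeta_0)$. Therefore w.h.p.
\[
\min_\F d_\F^2=(1+o(1))N/e_S,\qquad \norm{\x_0}^2=(1+o(1))N/e_0.
\]
Lemma~\ref{lem:upper} applies with $r=e_0/e_S+o(1)$, and \eqref{eq:beta} gives the upper bound.

\emph{Lower bound, step 1: a preliminary deletion.} Delete a fixed set of $S_0=\lceil S/\ln(N/S)\rceil+2=o(S)$ columns. The remaining matrix is of the same type, with benchmark values $e_{S_0}$ and $e_S$ in place of $e_0$ and $e_S$. By \eqref{eq:odds}, $\zeta_S-\zeta_0\to0$ and $\zeta_{S_0}-\zeta_0=o(\zeta_S)$. Hence $e_{S_0}/e_S=e_0/e_S+o(1)$, and the claimed value changes by a factor $1+o(1)$. We rename the remaining system and its parameters. With $n=\lfloor N/S\rfloor$ and $D=K-1-N$, we then have
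\begin{equation}\label{eq:D}
\max\{2,\ S/(2\ln n)\}\le D=o(H).
\end{equation}

\emph{Step 2: one point in each subspace.} Put
\[
r=\frac{\tau}{\tau+p},\qquad d^2=\frac N{e_S},\qquad d_1^2=\frac K{\nu(\tau+p)}.
\]
By \eqref{eq:odds}, $r=e_0/e_S+o(1)$ and $d^2=(1+o(1))(N+d_1^2)$. We may assume that $r$ converges. For $\theta>0$, the choice $\z=\sigma\theta\one_T/\sqrt S$ gives the point
\[
\x_T=\x'-\theta\frac{\one_T}{\sqrt S}\in\mathcal A_T,\qquad
\x'=\bm g+A\frac{\one}{\sqrt N},\qquad
A=\frac{d_1-\theta\sqrt{1-r}}{\sqrt r}+\theta\sqrt p .
\]
For deterministic $\theta$, w.h.p.\ $\norm{\x'}^2=(1+o(1))(N+A^2)$. We claim that $\theta$ can be chosen so that w.h.p.
\begin{equation}\label{eq:theta}
\theta(1+t_r^2/2)=(1+o(1))\beta_rd,\qquad t:=\norm{\x'}/\theta=t_r+o(1).
\end{equation}
There are two cases along subsequences.
\begin{itemize}
\item If $\nu(\tau+p)\to0$, then $d_1/d\to1$ and $\sqrt N=o(d)$. Take $\theta=\beta_rd_1/(1+t_r^2/2)$. By \eqref{eq:beta}, $d_1=\theta(t_r\sqrt r+\sqrt{1-r})$. Hence $A=\theta(t_r+\sqrt p)$, and \eqref{eq:theta} follows.
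\item If $\nu(\tau+p)$ is bounded below, then $r\to1$ because $\nu p\to0$. Take $\theta=d/\sqrt2$. Then $A=d_1+o(d)$ and $\norm{\x'}=(1+o(1))d$. Since $\beta_1=t_1=\sqrt2$, \eqref{eq:theta} follows again.
\end{itemize}

\emph{Step 3: decoupling.} Let $\hat\x=\x'/\norm{\x'}$. W.h.p.\ $|\bm g^\top\one_T|\le2\sqrt{SH}$ for all $T$ of size $S$. Hence
\[
\max_T|\hat\x^\top\one_T|/\sqrt S=O(\sqrt{H/N}).
\]
Condition on $\bm g$ and apply Lemma~\ref{lem:model}. Let $\uu=\Z\hat\x$, let $\uu'$ be a fresh standard Gaussian vector, and put $\Z'=\Z+(\uu'-\uu)\hat\x^\top$. Then $\Z'$ is standard Gaussian and independent of $\uu$ and the weights. Moreover,
\[
\Z\x_T/\theta=t\uu-\bm h_T+(\uu'-\uu)\,\hat\x^\top\one_T/\sqrt S .
\]
In the squared norm $H\sum_k\kappa_k(\cdot)_k^2$, the last term has order at most $H^2/(DN)$ in probability, uniformly in $T$. By \eqref{eq:D}, this is $O((\ln n)^3/n)=o(1)$. Also by \eqref{eq:D}, the weights satisfy the assumptions of Lemma~\ref{lem:lower} w.h.p. That lemma and \eqref{eq:theta} give a set $T$ with
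\[
1/Q_{[N]\setminus T}\le\x_T^\top(\G^\top\G)^{-1}\x_T\le(1+o(1))\frac{\theta^2(1+t^2/2)^2}{2H}=(1+o(1))\frac{\beta_r^2d^2}{2H}.
\]
By \eqref{eq:beta}, this matches the upper bound. \qed

\section{Proof for the Masked Code}\label{app:mask}
Write $\E=\mu\bm J+\sigma\W$. The entries of $\W$ are i.i.d., centered and uniformly sub-Gaussian, with variance one. Suppose that $U_\F=N\err_\F(\E)$ is positive. The least-squares residual $\y_0$ satisfies $\E_\F^\top\y_0=0$ and $\one^\top\y_0=\norm{\y_0}^2=U_\F$. Hence $\y=-\sigma\y_0/(\mu U_\F)$ satisfies
\begin{equation}\label{eq:cert}
\mu\one^\top\y=-\sigma,\qquad(\W^\top\y)_j=1\ \ (j\in\F),\qquad\norm\y^2=\frac{\sigma^2}{\mu^2U_\F}.
\end{equation}

Set $\delta=N^{-0.4}$ and $\eta=N^{-0.02}$. Fix a smooth function $\psi:\RR\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. For a nonempty compact set $\Y\subseteq[-\delta,\delta]^N$ and $\z\in\RR^N$, define
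\[
\Psi(\W)=\min_{\y\in\Y}\sum_{j=1}^N\psi\Big(\frac{(\W^\top\y)_j-z_j}{\eta}\Big).
\]
Let $\bar\Psi$ be the expectation of $\Psi(\G)$ for a standard Gaussian $N\times N$ matrix $\G$.

\begin{lemma}\label{lem:lind}
For large $N$, uniformly in $\Y$ and $\z$,
\[
\PP\big[|\Psi(\W)-\bar\Psi|>2N^{0.98}\big]\le2\exp(-2N^{0.96}).
\]
In particular, this holds for $\W=\G$.
\end{lemma}

\begin{lemma}\label{lem:cond}
If $k\to\infty$ and $k\le N/4$, then w.h.p.\ there is a set $\mathcal J$ of $N-2k$ columns with $s_{\min}(\E_{\mathcal J})\ge c_1(k/N)^{3/2}\sqrt N$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
Fix $\varepsilon\in(0,1/4)$ and $c_2>0$. Let $N^{0.99}\le S\le(1-c_2)N$, and let $U\ge c_2S/N$ be deterministic. Suppose that the code with $\gamma=1$ has error at least $U/N$ w.h.p.\ with $\lfloor(1-\varepsilon)S\rfloor$ stragglers. Then for every $\gamma\in[\mu,1]$, w.h.p.\ $N\err(\E,S)\ge(1-o(1))U$.
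\end{lemma}

These lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem \ref{thm:mask}(i)}
By \eqref{eq:estar}, we must show that $N\err(\E,S)=(1+o(1))\sigma^2H/(\mu^2N)$. For $\gamma=1$ this is Theorem~\ref{thm:gauss}, since $\tau=1$ gives $e_0,e_S=(1+o(1))\nu$. Lemma~\ref{lem:transfer}, with $\varepsilon$ arbitrarily small, gives the lower bound for every $\gamma$.

For the upper bound, fix $\varepsilon\in(0,1/4)$ and put $r_0^2=N/((1+3\varepsilon)H)$. Then $r_0\to\infty$ and $r_0^2\le N^{0.01}$. By \eqref{eq:cert}, it suffices to show that w.h.p.\ no $\y$ with $\norm\y\le r_0$ has $(\W^\top\y)_j=1$ for $N-S$ indices $j$. Lemma~\ref{lem:lind} does not apply to the large coordinates of $\y$, so we enumerate them.

Call $\y'$ a \emph{grid vector} if it has at most $N^{0.81}$ nonzero entries, all in $N^{-3}\mathbb Z\cap[-N,N]$. There are $\exp(O(N^{0.81}\ln N))$ grid vectors. For a grid vector with support $I$, put
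\[
\z=\one-\W^\top\y',\qquad \Y=\{\y:\ \y_I=0,\ \norm\y\le r_0,\ \norm\y_\infty\le\delta\}.
\]
The entries of $\z/\sqrt{1+\norm{\y'}^2}$ are i.i.d.\ and uniformly sub-Gaussian, with second moment one. By Bernstein's inequality and a union bound over $T$, outside an event of probability $\exp(-\Omega(N^{0.96}))$ we have
\begin{equation}\label{eq:regular}
\norm\z^2\ge(1-N^{-0.02})N,\qquad\max_{|T|\le2S}\norm{\z_T}^2\le C(H/N)\norm\z^2 .
\end{equation}

We claim that $\bar\Psi\ge(1+\varepsilon/2)S$ for large $N$ and every deterministic $\z$ satisfying \eqref{eq:regular}. Suppose that $\Psi(\G)\le(1+\varepsilon)S$. Then some $\y\in\Y$ has $|(\G^\top\y-\z)_j|\le2\eta$ outside a set of at most $(1+\varepsilon)S$ indices. Add the first $\lfloor\varepsilon S\rfloor$ indices to that set, call the result $T$, and let $\F$ be its complement. By Lemma~\ref{lem:rv}, applied to the last $N-\lfloor\varepsilon S\rfloor$ columns, w.h.p.\ $s_{\min}(\G_\F)=\Omega(p\sqrt N)$ for all such $\F$. A correction of norm $O(\eta/p)=o(1)$ therefore turns $\y$ into an exact solution of $\G_\F^\top\y=\z_\F$.

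Now apply Lemma~\ref{lem:upper} to the subspaces $\z+\RR^T$ with $|T|\le(1+2\varepsilon)S$, with $(1+2\varepsilon)H$ in place of $H$. By \eqref{eq:regular}, $r\to1$ and $d^2\ge(1-o(1))N$. So w.h.p.\ every exact solution has squared norm at least $(1-o(1))N/((1+2\varepsilon)H)$. This exceeds $(r_0+o(1))^2$. Hence $\Psi(\G)>(1+\varepsilon)S$ w.h.p. The argument applies to every sequence of choices of $\z$ and $I$, which proves the claim.

The vector $\z$ depends only on the rows in $I$. Given $\z$, the value $\Psi(\W)$ depends only on the other rows. Lemma~\ref{lem:lind} and a union bound now show that w.h.p.\ $\Psi(\W)>S$ for all grid vectors.

Finally, suppose that $\norm\y\le r_0$ and $(\W^\top\y)_j=1$ for $N-S$ indices. At most $r_0^2/\delta^2\le N^{0.81}$ entries of $\y$ exceed $\delta$ in absolute value. Round these to a grid vector $\y'$. W.h.p.\ all $|\W_{ij}|\le N$, so rounding changes each $(\W^\top\y)_j$ by at most $\eta$. The remaining entries of $\y$ form a point of $\Y$. This gives $\Psi(\W)\le S$, a contradiction. \qed

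\subsection{Proof of Theorem \ref{thm:mask}(ii)}
Consider first $\gamma=1$, and use \eqref{eq:primal} with $\bm A=\sigma\G$, where $\G$ has $N-1$ rows. Fix a small $\varepsilon<p/4$ and a set $\F_0$ of size $m_0=\lceil(1-p+2\varepsilon)N\rceil$. The constants below depend only on $p$, and all estimates hold w.h.p.

We have $\norm{\ww_{\F_0}}^2=(1+o(1))\mu^2Nm_0$. The unit vector $\bm\xi=\ww_{\F_0}/\norm{\ww_{\F_0}}$ is within $o(1)$ of $\one/\sqrt{m_0}$. Let $\vv^*=\bm\xi+\vv_\perp$ minimize $\norm{\G_{\F_0}\vv}^2$ subject to $\bm\xi^\top\vv=1$. Then
\[
\norm{\G_{\F_0}\vv^*}^2\sim\chi^2_{N-m_0},\qquad\norm{\G_{\F_0}\vv_\perp}^2\sim\chi^2_{m_0-1}.
\]
Since $\norm\G^2\le(4+o(1))N$, we get $\norm{\vv_\perp}^2\ge(1-p)/5$. The direction of $\vv_\perp$ is uniform in $\bm\xi^\perp$. Its $\lfloor\varepsilon N\rfloor$ largest coordinates therefore carry squared norm $\Omega(\varepsilon\ln(1/\varepsilon))$, while $\bm\xi$ carries $O(\varepsilon)$ on them.

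Delete these columns from $\F_0$ to obtain $\F$. By Lemma~\ref{lem:rv}, $s_{\min}(\G_{\F_0})^2=\Omega(N)$. So every $\vv$ supported on $\F$ with $\bm\xi^\top\vv=1$ satisfies
\[
\norm{\G_{\F_0}\vv}^2=\norm{\G_{\F_0}\vv^*}^2+\norm{\G_{\F_0}(\vv-\vv^*)}^2\ge N\big(p-2\varepsilon+c_3\varepsilon\ln(1/\varepsilon)\big).
\]
Thus at most $(p-\varepsilon)N$ stragglers force
\[
N\err_\F(\E)\ge(1-o(1))\,\frac{\sigma^2}{\mu^2}\cdot\frac{p-2\varepsilon+c_3\varepsilon\ln(1/\varepsilon)}{1-p+2\varepsilon}.
\]
For small $\varepsilon$, the last fraction is strictly larger than $p/(1-p)$. Lemma~\ref{lem:transfer} and \eqref{eq:estar} complete the proof. \qed

\subsection{Proof of Corollary \ref{cor:rescale}}
W.h.p.\ $\widetilde\E=\bm\Delta\E$ with $\bm\Delta$ diagonal and $\norm{\bm\Delta-\bm I}=o(1)$. Since $\widetilde\E\one=L\one$, we have $\widetilde\E\vv-\one=\bm\Delta\E(\vv-\one/L)$. Let $T=[N]\setminus\F$, and let $\bm P$ project onto the orthogonal complement of the columns of $\E_\F$. Optimizing $\vv_\F$ gives
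\[
\sqrt{N\err_\F(\widetilde\E)}\le\frac2L\norm{\bm P\E\one_T}\le\frac2L\big(\mu S\norm{\bm P\one}+\sigma\norm{\bm P\W\one_T}\big).
\]
By Theorem~\ref{thm:mask}(i), $\norm{\bm P\one}^2=O(H/N)$ for all $T$. Lemma~\ref{lem:cond} with $k=S$ shows that w.h.p.\ every such $\bm P$ has rank at most $3S$. The vector $\W\one_T/\sqrt S$ is sub-Gaussian and independent of $\bm P$. A net of the range of $\bm P$ and a union bound over $T$ give $\norm{\bm P\W\one_T}^2=O(SH)$ for all $T$. Hence $N\err(\widetilde\E,S)=O(SH/N^2)$, and \eqref{eq:estar} gives the result. \qed

\section{Proof for Lemmas}\label{app:lemmas}
We repeatedly use the following identity, valid for $h\sim\mathcal N(0,1)$ and $A\ge0$:
\begin{equation}\label{eq:mgf}
-\ln\EE\exp\Big(-\frac A2(x+\theta h)^2\Big)=\frac12\ln(1+A\theta^2)+\frac{Ax^2}{2(1+A\theta^2)}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:model}}
Take $n'\ge N$ and a standard Gaussian $(n'+D)\times n'$ matrix $\G'$, with singular values $s_k$. Let $\bm Y$ be the leading $N\times N$ block of $(\G'^\top\G')^{-1}$. Projecting out the last $n'-N$ columns of $\G'$ shows that $\bm Y$ has the law of $(\G^\top\G)^{-1}$.

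The eigenvectors of $\G'^\top\G'$ can be taken Haar distributed and independent of the $s_k$. A Haar $N$-frame has the form $\Z(\Z^\top\Z)^{-1/2}$, with $\Z$ standard Gaussian of size $n'\times N$. So we can arrange
\[
\Z^\top\mathrm{diag}(\kappa_k)\Z=\bm C\bm Y\bm C,\qquad\kappa_k=\frac1{n's_k^2},\qquad\bm C=(\Z^\top\Z/n')^{1/2}.
\]
For fixed $N$ and $n'\to\infty$, the law of the invertible matrix $\bm Y$ is fixed and $\bm C\to\bm I$ in probability. Choosing $n'=n'(N)\ge H^4$ large enough gives the first assertion. The identity $\EE\sum_k\kappa_k=1/(D-1)$ and Lemma~\ref{lem:rv} give the last one.

For \eqref{eq:spec}, let $0<M\le CH$. Put $\epsilon=M^2/n'\le1$ and $\bm\Gamma=(\G'^\top\G'+\epsilon\bm I)^{-1}$, so that $q=q(M)=\epsilon\,\mathrm{tr}\,\bm\Gamma$. For a smooth function $f$, apply Gaussian integration by parts to $\sum_{ij}\EE[\G'_{ij}(\G'\bm\Gamma)_{ij}f(q)]$ and multiply by $\epsilon$. This gives
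\[
\EE\big[f(q)\big(q^2-M^2+(D+\epsilon)q-q_1\big)\big]=2\,\EE[f'(q)\,q_2],
\]
where $q_j=\epsilon^j\,\mathrm{tr}(\G'^\top\G'\bm\Gamma^{j+1})\in[0,q]$ for $j=1,2$. The choice $f=1$ gives $\EE q^2\le M^2$. The choice $f(q)=q^2-M^2$ then gives
\[
\EE f^2\le(D+1)M\sqrt{\EE f^2}+4M^2,
\]
so $\sqrt{\EE f^2}\le(D+3)M$. Since $|q-M|\le|f|/M$, we conclude that
\[
\EE|q(M)-M|\le\min\{2M,\ D+3\}.
\]
Given the weights, $q_{\uu}(M)$ has mean $q(M)$ and variance at most $2q(M)$. Both functions are increasing in $M$, so their estimates in \eqref{eq:spec} hold uniformly. Finally, $\Lambda'(M)=2q(M)/M$. Therefore
\[
\EE\sup_{M\le CH}|\Lambda(M)-2M|\le\int_0^{CH}\frac{2\min\{2M,D+3\}}{M}\,dM=O\Big(D\ln\frac HD\Big)=o(H).\qed
\]

\subsection{Proof of Lemma \ref{lem:upper}}
Adding rows to $\G$ only enlarges the set of solutions. So assume that $\G$ has $N+D$ rows with $2\le D=o(H)$, and apply Lemma~\ref{lem:model} with $\uu=\Z\x_0/\norm{\x_0}$.

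For $\x\in\RR^N$, let $\alpha$ be its coordinate along $\x_0/\norm{\x_0}$, and let $\theta$ be the norm of its orthogonal component. Define the norm
\[
\ell(\x)=\max_{0\le t\le\sqrt2}\big(t|\alpha|+(1-t^2/2)\theta\big).
\]
The vector $(t,1-t^2/2)$ has length at least one and takes every direction in the nonnegative quadrant. Hence $\ell(\x)\ge\norm\x$.

Fix a small $\varepsilon>0$, and put
\[
\kappa_k'=\frac{\kappa_k}{1+\varepsilon^2H^2\kappa_k},\qquad|\x|^2=H\sum_k\kappa_k'(\Z\x)_k^2 .
\]
If $\G^\top\y=\x$, then $\norm\y^2\ge\x^\top(\G^\top\G)^{-1}\x$. So w.h.p.
\begin{equation}\label{eq:ynorm}
H\norm\y^2\ge(1-o(1))\,|\G^\top\y|^2\quad\text{for all }\y.
\end{equation}

\emph{One vector.} Let $\ell(\x)=1$, and condition on weights and $\uu$ satisfying \eqref{eq:spec}. Then $\Z\x=\alpha\uu+\theta\bm h$ with $\bm h$ standard Gaussian. Put $s=\sqrt{4\theta^2+\varepsilon^2}\in[\varepsilon,3]$. By \eqref{eq:mgf},
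\[
-\ln\EE e^{-2H|\x|^2}=\frac{\Lambda(sH)-\Lambda(\varepsilon H)}2+\frac{2\alpha^2}{s^2}q_{\uu}(sH)=H\Big(s+\frac{2\alpha^2}s-\varepsilon+o(1)\Big).
\]
For $0\le t\le\sqrt2$ we have $s+2\alpha^2/s\ge2t|\alpha|+(1-t^2/2)s$. Since $s\ge2\theta$, it follows that $s+2\alpha^2/s\ge2\ell(\x)=2$. Markov's inequality gives
\[
\PP\big[|\x|^2\le\tfrac12-\varepsilon\big]\le e^{-(1+\varepsilon-o(1))H}.
\]
For an upper tail, condition on the weights only. We have $H\sum_k\kappa_k'=1/\varepsilon+o(1)$ and $H\max_k\kappa_k'\le1/(\varepsilon^2H)$. Gaussian concentration gives $\PP[|\x|>4/\varepsilon]\le e^{-2H}$.

\emph{All vectors.} In the linear span of each affine subspace, take an $\varepsilon^2$-net of the unit sphere of $\ell$, with distance measured by $\ell$. The nets have $e^{(1+o(1))H}$ points in total. So w.h.p.\ every net point satisfies $\sqrt{1/2-\varepsilon}\le|\x|\le4/\varepsilon$. The upper estimate extends to $|\x|\le(8/\varepsilon)\ell(\x)$ on each span. Consequently, on each span,
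\begin{equation}\label{eq:all}
|\x|\ge\big(\sqrt{1/2-\varepsilon}-8\varepsilon\big)\,\ell(\x).
\end{equation}

\emph{Geometry.} Let $\x$ lie in one of the affine subspaces. We claim that $\sqrt r\,\alpha+\sqrt{1-r}\,\theta\ge d$. This is clear if $\alpha\ge\norm{\x_0}$. Otherwise, the line through $\x_0$ and $\x$ has distance at least $d$ from the origin, so
\[
\frac{\theta^2}{(\norm{\x_0}-\alpha)^2+\theta^2}\ge r,
\]
which rearranges to the claim. Taking $t=t_r$ and using \eqref{eq:beta}, we get $\ell(\x)\ge\beta_rd$. Combine this with \eqref{eq:ynorm} and \eqref{eq:all}, and let $\varepsilon\to0$. \qed

\subsection{Proof of Lemma \ref{lem:lower}}
Split $Sn$ columns into $S$ blocks of size $n$, and use only the sets $T$ with one element in each block. Write
\[
X_T=H\sum_k\kappa_k(tu_k-h_{T,k})^2,\qquad f=1+t^2/2.
\]

\emph{Laplace transforms.} For bounded $s\ge0$ and $M=sH$, \eqref{eq:mgf} and \eqref{eq:spec} give
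\begin{equation}\label{eq:one}
-\ln\EE e^{-s^2HX_T/2}=\tfrac12\Lambda(M)+\tfrac12t^2q_{\uu}(M)=H(sf+o(1)).
\end{equation}
Let $|T\cap T'|=\rho S$. The vectors $(\bm h_T\pm\bm h_{T'})/\sqrt2$ are independent, with coordinate variances $1\pm\rho$. Hence, uniformly in $\rho$,
\begin{align}
-\ln\EE e^{-s^2H(X_T+X_{T'})/2}
&=\frac{\Lambda(M\sqrt{1+\rho})+\Lambda(M\sqrt{1-\rho})}2+\frac{t^2q_{\uu}(M\sqrt{1+\rho})}{1+\rho}\notag\\
&=H(s\varphi+o(1)),\qquad\varphi=\sqrt{1+\rho}+\sqrt{1-\rho}+\frac{t^2}{\sqrt{1+\rho}}.\label{eq:two}
\end{align}
We have $\varphi\le2f$. We also claim that
\begin{equation}\label{eq:key}
\varphi\ge f\sqrt{4-2\rho}\qquad(0\le\rho\le1,\ 0\le t^2\le2).
\end{equation}
Both sides are affine in $t^2$, so it suffices to check the endpoints. For $t=0$, squaring gives $\sqrt{1-\rho^2}\ge1-\rho$. For $t^2=2$, multiplying by $\sqrt{1+\rho}$ and squaring gives $(3+\rho)\sqrt{1-\rho^2}\ge3+\rho-4\rho^2$. Both inequalities follow from $\sqrt{1-\rho^2}\ge1-\rho^2$. For our sequence $t$, \eqref{eq:key} holds up to $o(1)$.

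\emph{A weighted count.} Fix $0<\omega<\omega'<1$, and put
\[
s=\frac{2\omega}f\le2,\qquad x^*=\frac fs=\frac{f^2}{2\omega},\qquad\rho_0=\frac{\omega'-\omega}4,\qquad\varepsilon=\frac{\rho_0^2}4 .
\]
Let $Y_T=e^{-s^2HX_T/2}/\EE e^{-s^2HX_T/2}$. Let $V_T=Y_T$ if $|X_T-x^*|\le\varepsilon$, and $V_T=0$ otherwise. The derivative of $sf$ with respect to $s^2/2$ is $x^*$. Chernoff's bound and \eqref{eq:one} therefore show that $X_T-x^*\to0$ in probability under the measure with density $Y_T$. Thus $\EE V_T=1-o(1)$. Equation \eqref{eq:one} also gives $V_T\le e^{(\omega+2\varepsilon+o(1))H}$.

We claim that, for large $n$ and all pairs,
\begin{equation}\label{eq:pair}
\EE[V_TV_{T'}]\le n^{\omega'|T\cap T'|}.
\end{equation}

Suppose first that $\rho\ge\rho_0$. Use \eqref{eq:two} with $\varphi/(2x^*)\le2$ in place of $s$. By Markov's inequality and \eqref{eq:key},
\[
\frac1H\ln\PP[X_T+X_{T'}\le2(x^*+\varepsilon)]\le-\frac{\varphi^2}{4x^*}+4\varepsilon+o(1)\le-\omega(2-\rho)+4\varepsilon+o(1).
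\]
Hence $\ln\EE[V_TV_{T'}]\le H(\omega\rho+8\varepsilon+o(1))$. Since $8\varepsilon\le2\rho_0\rho$, this gives \eqref{eq:pair}.

For $\rho\le\rho_0$ we need an error term proportional to $\rho$. With $\pi_k=\pi_k(M)$, the exact formulas in \eqref{eq:one} and \eqref{eq:two} give
\[
\ln\EE[Y_TY_{T'}]=\sum_k\Big(-\frac12\ln(1-\rho^2\pi_k^2)+\frac{\rho t^2u_k^2\pi_k^2}{1+\rho\pi_k}\Big)\le\rho^2q(M)+\rho t^2\sum_ku_k^2\pi_k^2 .
\]
Moreover, by \eqref{eq:spec},
\[
\frac{\rho_0}{1+\rho_0}\sum_ku_k^2\pi_k^2\le\sum_k\frac{\rho_0u_k^2\pi_k^2}{1+\rho_0\pi_k}=q_{\uu}(M)-\frac{q_{\uu}(M\sqrt{1+\rho_0})}{1+\rho_0}\le\frac{\rho_0M}2+o(H).
\]
Since $t^2s/2=\omega t^2/f\le\omega+o(1)$, we obtain $\ln\EE[Y_TY_{T'}]\le\rho H(\omega+3\rho_0+o(1))$. This proves \eqref{eq:pair} in the remaining case.

For independent uniform $T$ and $T'$, the overlap $|T\cap T'|$ is $\mathrm{Bin}(S,1/n)$. The average of the right side of \eqref{eq:pair} is thus at most $e^{\Xi}$, where $\Xi=Sn^{\omega'-1}$. The Cauchy--Schwarz inequality, applied to $\sum_TV_T$, gives
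\begin{equation}\label{eq:pz}
\PP\big[\min_TX_T\le x^*+\varepsilon\big]\ge(1-o(1))\,e^{-\Xi}.
\end{equation}

\emph{Amplification.} If $\Xi\to0$, the event in \eqref{eq:pz} already holds w.h.p. Otherwise we may assume that $\Xi$ is bounded below. The function $\Phi=\min_T\sqrt{X_T}$ of $\Z'$ is Lipschitz in Frobenius norm, with constant $\ell_0$ satisfying
\[
\ell_0^2=H\max_k\kappa_k\le2(\ln n)^4/S.
\]
Hence $\ell_0^2\,\Xi\to0$ and $\ell_0\to0$. Gaussian concentration and \eqref{eq:pz} give $\EE\Phi\le\sqrt{x^*+\varepsilon}+\ell_0\sqrt{2(\Xi+1)}$. A second application shows that w.h.p.\ $\Phi\le\sqrt{x^*+\varepsilon}+o(1)$. Letting $\omega\to1$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:lind}}
Changing one column changes $\Psi$ by at most one. By McDiarmid's inequality, it suffices to prove $|\EE\Psi(\W)-\bar\Psi|\le N^{0.98}$.

Replace $\Y$ by a subset that is an $N^{-3}$-net in the supremum norm and has $\exp(O(N\ln N))$ points. This changes both expectations by $o(1)$. Next replace the minimum by the soft minimum $-\beta^{-1}\ln\sum_{\y}e^{-\beta(\cdot)}$ with $\beta=N^{0.04}$. This changes the value by $O(N^{0.96}\ln N)$.

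The third derivative of the soft minimum in any one matrix entry is $O(\beta^2(\delta/\eta)^3)=O(N^{-1.06})$. Replace the $N^2$ entries by Gaussians one at a time. The first two moments agree and the third absolute moments are bounded. By Taylor's theorem, the total change in expectation is $O(N^{0.94})$. \qed

\subsection{Proof of Lemma \ref{lem:cond}}
Let $\mathcal J_0$ be the first $N-k$ columns. By Lemma~\ref{lem:rv}, w.h.p.\ $\sigma s_{\min}(\W_{\mathcal J_0})\ge c_1k/\sqrt N$. The matrices $\E_{\mathcal J_0}$ and $\sigma\W_{\mathcal J_0}$ agree on $\one^\perp$. Hence the second smallest singular value of $\E_{\mathcal J_0}$ obeys the same lower bound.

Let $\vv_1$ be a unit right singular vector for the smallest singular value. Obtain $\mathcal J$ by deleting the $k$ coordinates where $\vv_1$ is largest in absolute value. Every unit vector $\vv$ supported on $\mathcal J$ has $(\vv^\top\vv_1)^2\le1-k/N$. Therefore $\norm{\E\vv}\ge\sqrt{k/N}\cdot c_1k/\sqrt N$. \qed

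\subsection{Proof of Lemma \ref{lem:transfer}}
Put $r_0=\sigma/(\mu\sqrt U)=O(N^{0.005})$, $\z=\one$ and
\[
\Y=\{\y:\ \mu\one^\top\y=-\sigma,\ \norm\y\le r_0,\ \norm\y_\infty\le\delta\}.
\]
For the Gaussian code, take the vector \eqref{eq:cert} of the lexicographically first worst pattern with $\lfloor(1-\varepsilon)S\rfloor$ stragglers. W.h.p.\ its norm is at most $r_0$. Left multiplication by an orthogonal matrix fixing $\one$ preserves the law of the code and the error of every pattern. So the component of this vector in $\one^\perp$ has uniform direction, and w.h.p.
\[
\norm\y_\infty=O\big(1/N+r_0\sqrt{\ln N/N}\big)\le\delta.
\]
Thus $\Psi(\G)\le(1-\varepsilon)S$ w.h.p. Applying Lemma~\ref{lem:lind} to both $\G$ and $\W$ gives $\Psi(\W)\le(1-\varepsilon/2)S$ w.h.p.

On $\Y$ we have $\E^\top\y=\sigma(\W^\top\y-\one)$. So some $\y\in\Y$ has $|(\E^\top\y)_j|\le2\sigma\eta$ for all but $(1-\varepsilon/2)S$ indices. Take $\mathcal J$ from Lemma~\ref{lem:cond} with $k=\lfloor\varepsilon S/4\rfloor$. Choose $\F\subseteq\mathcal J$ of size $m$ that avoids the exceptional indices.

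Let $\vv$ be the optimal decoding vector for $\F$, and let $\vv^\circ=\one_\F/(\mu m)$. By Pythagoras' theorem and the bound $\norm\W=O(\sqrt N)$,
\[
\norm{\E(\vv-\vv^\circ)}\le\norm{\E\vv^\circ-\one}=\sigma\norm{\W\vv^\circ}=O(1).
\]
Lemma~\ref{lem:cond} then gives $\sqrt N\norm\vv=O(N^{0.015})$. Consequently,
\[
r_0\norm{\E\vv-\one}\ge|\y^\top(\E\vv-\one)|\ge\frac\sigma\mu-2\sigma\eta\sqrt N\norm\vv=\frac\sigma\mu-o(1).
\]
Squaring gives $N\err_\F(\E)\ge(1-o(1))U$. \qed

\end{document}
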